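\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{p^{\rm f}}

\begin{document}

\title{Worst-Case Turnpike Rates for Oscillating Systems without a Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the turnpike property for infinitely many undamped oscillators with an arbitrary increasing sequence of positive frequencies. The quadratic cost penalizes the full state, the terminal state is free, and the initial state can be steered to the optimal steady state in a fixed time. Let $N(T)$ be the largest number of $1/T$-separated frequencies in an interval of unit length. We prove that, in the worst case over bounded data and scalar actuators of bounded norm, the energy-norm distance to the turnpike on the middle half of a long horizon $T$ is exactly of order $N(T)/T$. A polynomial estimate with exponent $\beta$ holds for every actuator if and only if $N(T)=O(T^{1-\beta})$. The upper bounds extend to all boundedly invertible skew-adjoint generators and all bounded control operators. For the frequencies $k^\alpha$, the best exponent valid for all actuators is $1$ if $\alpha\geq1$, whereas for $0<\alpha<1$ any prescribed rate fails for a generic actuator. For a rod with lateral inertia, the best such exponent is $2/3$.
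\end{abstract}

\section{Introduction}
A uniform gap between frequencies is a standard hypothesis in the control of vibrating structures. It gives access to Ingham's inequalities and allows the modes to be treated almost independently. Many mechanical models do not satisfy it. Our aim is to find out how far it can be relaxed before optimal trajectories lose their polynomial turnpike behavior.

The turnpike property means that, over a long horizon, optimal trajectories stay near an optimal steady state except close to the two endpoints. For stabilizable and detectable linear-quadratic problems the distance is exponentially small (see, e.g., \cite{PZ,TZZ} and the survey \cite{GZ}). For weakly controllable hyperbolic systems, Han and Zuazua \cite{HZ} proved an averaged turnpike property and asked for a pointwise one.

The closest earlier work is that of Zuyev and Tr\'elat \cite{ZT}. They consider oscillators with uniformly separated frequencies and one scalar input. Under an additional weighted summability condition, they obtain a pointwise estimate with the rate $(t+1)^{-\beta}+(T-t+1)^{-\beta}$, in a norm weaker than the energy norm. For a rotating beam, any $\beta<1/2$ is allowed. The revised version of \cite{ZT} admits all initial states of finite energy, estimates the control for more regular ones, and excludes exponential rates by means of single-mode solutions. The first version closes with several questions, among them estimates in the energy space, the sharpness of the exponent, and systems with several inputs, multiple frequencies, or no gap.

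We address these questions for initial states that can be steered to the steady state in a fixed time. In the setting of \cite{ZT}, these are the states of the weighted space $V_{0,1}$. The answer is expressed through the largest number $N(T)$ of $1/T$-separated frequencies in a unit interval. On the middle half of the horizon, the initial state and the target produce deviations whose worst-case sizes over all actuators of bounded norm are, respectively,
$$
\frac{N(T)}{T}\qquad\text{and}\qquad\frac{\sqrt{N(T)}}{T},
$$
up to constant factors. Thus the energy-norm rate is $1/T$ as long as the number of distinct frequencies per unit interval is bounded, however close they are. For bounded frequency sets of upper box dimension $D$, the critical exponent is $1-D$. If the frequencies tend to infinity and their gaps tend to zero, then no rate is valid for all actuators, even in the weak norms of \cite{ZT}.

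The lower bounds come from an echo of the optimal control. A group of $n$ modes with input coefficients of order $1/T$ stores an initial pulse with energy only $n/T^2$. When the phases of these modes realign, the optimal control has a burst of height $n/T$, which excites a more strongly actuated neighboring mode. If $n$ is comparable to $T$, the state leaves the turnpike by an amount independent of $T$, although the integral of its squared deviation remains bounded.

The upper bounds do not use eigenvectors of the optimality system. They combine the Riccati equation with two tools from harmonic analysis: a large sieve inequality of the type studied by Donoho and Logan \cite{DL}, and outer functions built from the distance to a closed set, as in Carleson's work \cite{Ca}. The size of the neighborhoods of a spectral set plays a related role in the power bounds of El-Fallah and Ransford \cite{ER}.

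Section~\ref{sec_setting} formulates the problems and the results. The upper bound is proved in Section~\ref{sec_upper}, and the echoes are constructed in Section~\ref{sec_lower}. Section~\ref{sec_appl} treats beams, plates, and rods.

\section{Oscillating systems with arbitrary frequencies}\label{sec_setting}
Let $H\neq\{0\}$ and $U$ be Hilbert spaces, and consider
\begin{equation}\label{cs}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in H,\quad u(t)\in U,
\end{equation}
where $A$ is skew-adjoint with a bounded inverse and $B:U\to H$ is bounded. Solutions are understood in the mild sense. The principal example is the system of \cite{ZT},
\begin{equation}\label{osc}
\dot\xi_k=\omega_k\eta_k,\qquad \dot\eta_k=-\omega_k\xi_k+b_ku,\qquad k\in\mathbb N,
\end{equation}
with $x=(\xi,\eta)\in H=\ell^2\times\ell^2$, $U=\mathbb R$, and a real sequence $b\in\ell^2$, which we call the actuator. For \eqref{osc} we always assume
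\begin{equation}\label{A0}
0<\omega_1<\omega_2<\cdots,\tag{$A0$}
\end{equation}
and the frequencies may be bounded or unbounded. We shall also refer to two conditions of \cite{ZT}:
\begin{gather}
b_k\neq0\quad\text{for all }k\in\mathbb N,\label{A1}\tag{$A1$}\\
\omega_{k+1}-\omega_k\geq\omega_*>0\quad\text{for all }k\in\mathbb N.\label{A2}\tag{$A2$}
\end{gather}
Under \eqref{A1}, the space $V_{0,q}$ has the norm $\|x\|_{V_{0,q}}^2=\sum_k|b_k|^{-2q}(\xi_k^2+\eta_k^2)$.

Let $E=\{\omega\in\mathbb R\mid i\omega\in\sigma(A)\}$ be the frequency set of \eqref{cs}. For \eqref{osc}, it is the closure of $\{\pm\omega_k\}$. A set is called $\delta$-separated if its distinct points are at distance at least $\delta$. For $s\geq1$, define
\begin{equation}\label{N}
N(s)=\max\big\{\#E'\mid E'\subset E\cap[a,a+1]\text{ is $1/s$-separated},\ a\in\mathbb R\big\}.
\end{equation}
Multiplicities are not counted. The function $N$ is nondecreasing, and $1\leq N(s)\leq s+1$. Keeping every second point of a separated set shows that $N(2s)\leq2N(s)$.

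Fix $\tau>0$ once and for all. The states that can be steered to zero in time $\tau$ form the space
\begin{equation}\label{C}
\cC=\Big\{\int_0^\tau e^{-sA}Bw(s)\,ds\ \Big|\ w\in L^2(0,\tau;U)\Big\},
\end{equation}
normed by the least $L^2$ norm of such a function $w$.

\begin{remark}\label{rem_C}
Under \eqref{A1} and \eqref{A2}, and for $\tau>2\pi/\omega_*$, one has $\cC=V_{0,1}$ with equivalent norms \cite[Proposition~2.1]{ZT}. Some restriction on the initial state is necessary: even in that setting, there is no uniform turnpike estimate in $H$ for data that are merely bounded in $H$ \cite[revised version, Proposition~2.2]{ZT}.
\end{remark}

For a target $(\bar x,\bar u)\in H\times U$, we compare the following problems.

\begin{problem}\label{P1}{\em (Static problem)}
Minimize $\|x-\bar x\|^2+\|u-\bar u\|^2$ subject to $Ax+Bu=0$.
\end{problem}

\begin{problem}\label{P2}{\em (Dynamic problem)}
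For given $T>0$ and $x^0\in H$, minimize
$$
\int_0^T\big(\|x(t)-\bar x\|^2+\|u(t)-\bar u\|^2\big)\,dt
$$
over $u\in L^2(0,T;U)$, subject to \eqref{cs} and $x(0)=x^0$.
\end{problem}

Since $A$ is invertible, the minimizer $(\hat x,\hat u)$ of Problem~\ref{P1} has a unique multiplier $\hat\Lambda\in D(A)$, with $\hat x-\bar x=A^*\hat\Lambda$ and $\hat u-\bar u=B^*\hat\Lambda$. Every $\hat\Lambda\in D(A)$ arises in this way, as the target $(A\hat\Lambda,-B^*\hat\Lambda)$ shows. The minimizer of Problem~\ref{P2} is characterized by $u=\bar u+B^*\Lambda$, where $\dot\Lambda=A\Lambda+x-\bar x$ and $\Lambda(T)=0$. Hence the deviations
$$
y=x-\hat x,\qquad v=u-\hat u,\qquad p=\Lambda-\hat\Lambda
$$
solve the variational system
\begin{equation}\label{var}
\dot y=Ay+Bv,\qquad \dot p=Ap+y,\qquad v=B^*p,
\end{equation}
with $y(0)=y^0:=x^0-\hat x$ and $p(T)=p^T:=-\hat\Lambda$.

For arbitrary $y^0,p^T\in H$, this boundary value problem is equivalent to
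\begin{equation}\label{normal}
(I+\Gamma^*\Gamma)v=B^*\pf,\qquad \pf(t)=e^{(t-T)A}p^T-(T-t)e^{tA}y^0,
\end{equation}
where $(\Gamma v)(t)=\int_0^te^{(t-s)A}Bv(s)\,ds$ acts between $L^2$ spaces on $(0,T)$. It therefore has a unique solution. For fixed $T$, the operator $(y^0,p^T)\mapsto y\in C([0,T];H)$ depends continuously on $B$ in the operator norm.

Our first result is an estimate in the energy space. Put $I_t=[t-1,t+1]\cap[0,T]$ and $r_t=1+\min\{t,T-t\}$.

\begin{theorem}\label{thm_upper}
Let $A$ be skew-adjoint with a bounded inverse, and let $B$ be bounded. There is a constant $C$, depending only on $\tau$ and on an upper bound for $\|B\|$, such that for all $T\geq1$, all targets, and all $x^0\in\hat x+\cC$, the solution of Problem~\ref{P2} satisfies
\begin{multline}\label{upper}
\|x(t)-\hat x\|_H+\|u-\hat u\|_{L^2(I_t)}\\
\leq C\Big(\|x^0-\hat x\|_{\cC}\int_{t+1}^{2T+2}\frac{N(s)}{s^2}\,ds+\|\hat\Lambda\|_H\frac{\sqrt{N(r_t)}}{r_t}\Big),\qquad t\in[0,T].
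\end{multline}
\end{theorem}

The main result states that, on the middle half of the horizon, both terms of \eqref{upper} are sharp for every frequency sequence \eqref{A0}, already with one scalar input. For system \eqref{osc}, set
\begin{align*}
\Phi_T(b)&=\sup\Big\{\max_{T/4\leq t\leq3T/4}\|x(t)-\hat x\|_H\ \Big|\ (\bar x,\bar u)=0,\ \|x^0\|_{\cC}\leq1\Big\},\\
\Psi_T(b)&=\sup\Big\{\max_{T/4\leq t\leq3T/4}\|x(t)-\hat x\|_H\ \Big|\ x^0=\hat x,\ \|\hat\Lambda\|_H\leq1\Big\}.
\end{align*}

\begin{theorem}\label{thm_lower}
Assume \eqref{A0}, and let $\mathcal O\subset\ell^2$ be nonempty, open, and bounded. There are $c,C,T_0>0$ such that, for all $T\geq T_0$,
\begin{gather*}
c\,\frac{N(T)}{T}\leq\sup_{b\in\mathcal O}\Phi_T(b)\leq C\,\frac{N(T)}{T},\\
c\,\frac{\sqrt{N(T)}}{T}\leq\sup_{b\in\mathcal O}\Psi_T(b)\leq C\,\frac{\sqrt{N(T)}}{T}.
\end{gather*}
The suprema do not change if $b$ is required to satisfy \eqref{A1}.
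\end{theorem}

Because $\mathcal O$ is arbitrary, Theorem~\ref{thm_lower} also has consequences for actuators that do not depend on $T$.

\begin{corollary}\label{cor_iff}
Assume \eqref{A0}, and let $\beta>0$. The following are equivalent:
\begin{enumerate}
\item[i)] $N(s)=O(s^{1-\beta})$ as $s\to\infty$;
\item[ii)] for each $b\in\ell^2$ satisfying \eqref{A1}, there is $C>0$ such that
\begin{equation}\label{poly}
\|x(t)-\hat x\|_H\leq C\big(\|x^0-\hat x\|_{\cC}+\|\hat\Lambda\|_H\big)\Big(\frac1{(t+1)^\beta}+\frac1{(T-t+1)^\beta}\Big)
\end{equation}
for all $T\geq1$, $t\in[0,T]$, all targets, and all $x^0\in\hat x+\cC$.
\end{enumerate}
Condition i) also implies \eqref{poly} for the general system \eqref{cs}.
\end{corollary}

\begin{corollary}\label{cor_slow}
Assume \eqref{A0}, $\omega_k\to\infty$, and $\omega_{k+1}-\omega_k\to0$. Let $q\geq0$, and let $\phi$ be a positive function with $\phi(T)\to0$ as $T\to\infty$. For every $b$ in a dense $G_\delta$ subset of $\ell^2$, condition \eqref{A1} holds, and there is $x^0\in\cC$ whose optimal trajectories $x_T$ for the zero target satisfy
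$$
\limsup_{T\to\infty}\ \frac1{\phi(T)}\max_{T/4\leq t\leq3T/4}\|x_T(t)\|_{V_{0,-q}}=\infty.
$$
\end{corollary}

\section{Proof of Theorem~\ref{thm_upper}}\label{sec_upper}
Complexification preserves the norms of operators between Hilbert spaces, so from now on $H$ and $U$ are complex. We write $z=(y,v)$ and $\cF g(\omega)=\int g(t)e^{-i\omega t}dt$. In this section, $C$ depends at most on $\tau$ and on an upper bound for $\|B\|$.

\subsection{Estimates for the costate}
We begin with a convexity property, familiar from Jacobi fields in nonpositive curvature.

\begin{lemma}\label{lem_convex}
For every solution of \eqref{var} on $[0,T]$,
\begin{equation}\label{energy}
\frac{d}{dt}\langle y,p\rangle=\|z\|^2,\qquad\frac{d^2}{dt^2}\|p\|^2=2\|z\|^2.
\end{equation}
If $y(0)=0$, then $\|p(t)\|\leq\|p(T)\|$. If $p(T)=0$, then
\begin{equation}\label{convex}
\|p(t)\|\leq\frac{T-t}{T}\,\|p(0)\|,\qquad\|y(T)\|\leq\frac{\|p(0)\|}{T}.
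\end{equation}
\end{lemma}
\begin{proof}
The function $g(t)=e^{-tA}p(t)$ is of class $C^2$, with $g'=e^{-tA}y$ and $g''=e^{-tA}BB^*p$. This gives \eqref{energy}. If $y(0)=0$, the convex function $\|p\|^2$ has zero derivative at $0$, so it is nondecreasing. Since $\langle g'',g\rangle\geq0$, the Cauchy--Schwarz inequality shows that $(\|g\|^2+\delta)^{1/2}$ has a nonnegative second derivative for each $\delta>0$. Thus $\|p\|$ is convex, which gives the first bound in \eqref{convex}. For the second, divide by $T-t$ and let $t\to T$.
\end{proof}

Let $\cV_T(a)=\langle P_Ta,a\rangle$ be the minimum of $\int_0^T\|z\|^2dt$ over the solutions of $\dot y=Ay+Bv$ with $y(0)=a$. The minimizer solves \eqref{var} with $p(T)=0$, and $p(0)=-P_Ta$. The zero control shows that $0\leq P_T\leq TI$. We use the Riccati differential equation \cite[Section~6.1]{CZ}: for $a,a'\in D(A)$, the derivative $R_T(a,a')=\frac{d}{dT}\langle P_Ta,a'\rangle$ exists and equals
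\begin{equation}\label{riccati}
R_T(a,a')=\langle a,a'\rangle+\langle P_Ta,Aa'\rangle+\langle Aa,P_Ta'\rangle-\langle B^*P_Ta,B^*P_Ta'\rangle.
\end{equation}
Extending the optimal control by zero and using \eqref{convex}, we obtain, for $a\in H$ and $h>0$,
\begin{equation}\label{increment}
0\leq\cV_{T+h}(a)-\cV_T(a)\leq h\|y(T)\|^2\leq h\,\frac{\|P_Ta\|^2}{T^2}\leq h\|a\|^2.
\end{equation}
In particular, the Hermitian form $R_T$ satisfies
\begin{equation}\label{form}
0\leq R_T(a,a)\leq\|a\|^2,\qquad|R_T(a,a')|\leq\|a\|\,\|a'\|.
\end{equation}

The next proposition takes the place of the shooting estimate in \cite{ZT}.

\begin{proposition}\label{prop_shoot}
Let $y^0\in\cC$ and $T\geq1$. The solution of \eqref{var} with $y(0)=y^0$ and $p(T)=0$ satisfies
\begin{gather}
\|p(0)\|=\|P_Ty^0\|\leq C\sqrt{N(T)}\,\|y^0\|_{\cC},\label{shoot}\\
\int_t^T\|z(s)\|^2ds\leq C\|y^0\|_{\cC}^2\int_t^T\frac{N(s)}{s^2}\,ds,\qquad1\leq t\leq T.\label{tail}
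\end{gather}
\end{proposition}
\begin{proof}
For $T\leq\tau$, \eqref{shoot} follows from $\|P_T\|\leq\tau$. Let $T>\tau$, put $K=B^*P_T$, and denote by $H(J)$ the spectral subspace of $-iA$ for an interval $J$.

Suppose that $J$ has center $\omega$ and length $1/T$, and let $a\in H(J)$. By \eqref{riccati} and \eqref{form},
$$
\|Ka\|^2\leq\|a\|^2+2\,\Re\langle P_Ta,(A-i\omega)a\rangle\leq2\|a\|^2.
$$
The set $E\cap[n,n+1)$ meets at most $2N(T)$ of the intervals $[j/T,(j+1)/T)$, as one sees by treating even and odd $j$ separately. The Cauchy--Schwarz inequality then gives $\|Ka\|^2\leq4N(T)\|a\|^2$ for $a\in H([n,n+1))$.

Now let $a=\sum_{n\in\mathbb Z}a_n$ be a finite sum with $a_n\in H([n,n+1))$. Such vectors lie in $D(A)$ and are dense in $H$. Choose a Schwartz function $\varphi$ with $|\varphi|\geq1$ on $[0,\tau]$ and with $\cF\varphi$ supported in $[-\frac12,\frac12]$. The Fourier transform of $\varphi(s)Ke^{sA}a_n$ is supported in $[n-\frac12,n+\frac32]$, and almost every point lies in two of these intervals. By Plancherel's theorem,
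\begin{equation}\label{admiss}
\int_0^\tau\|Ke^{sA}a\|^2ds\leq2\sum_n\int_{\mathbb R}|\varphi(s)|^2\|Ke^{sA}a_n\|^2ds\leq CN(T)\|a\|^2.
\end{equation}

Let $z_a=(y_a,v_a)$ be the optimal pair starting from $a$, with costate $p_a$. Let $z'$ be the pair that starts from $a$, uses the zero control on $[0,\tau]$, and is optimal afterwards. By optimality, $z_a$ is orthogonal to $z'-z_a$ in $L^2(0,T)$. Hence
$$
\|z'-z_a\|_{L^2(0,T)}^2=\tau\|a\|^2+\cV_{T-\tau}(e^{\tau A}a)-\cV_T(a).
$$
We have $\cV_{T-\tau}\leq\cV_T$, and \eqref{riccati}, \eqref{form} give $\frac{d}{ds}\cV_T(e^{sA}a)\leq\|Ke^{sA}a\|^2$. Together with \eqref{admiss}, this proves $\|z_a\|_{L^2(0,\tau)}\leq C\sqrt{N(T)}\|a\|$.

Represent $y^0$ by a function $w$ as in \eqref{C}. Since
$$
B^*e^{sA}P_Ta=-B^*e^{sA}p_a(0)=-v_a(s)+B^*\int_0^se^{(s-\sigma)A}y_a(\sigma)\,d\sigma,
$$
we get
$$
|\langle P_Ty^0,a\rangle|=\Big|\int_0^\tau\langle w(s),B^*e^{sA}P_Ta\rangle\,ds\Big|\leq C\sqrt{N(T)}\,\|w\|_{L^2}\|a\|.
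$$
This proves \eqref{shoot}. Finally, $\int_0^t\|z\|^2ds\geq\cV_t(y^0)$, so \eqref{increment} yields
$$
\int_t^T\|z\|^2ds\leq\cV_T(y^0)-\cV_t(y^0)\leq\int_t^T\frac{\|P_sy^0\|^2}{s^2}\,ds.
$$
Applying \eqref{shoot} for each horizon $s$ gives \eqref{tail}.
\end{proof}

\subsection{Concentration near the frequency set}
Let $d(\omega)=\operatorname{dist}(\omega,E)$, so that $\|(i\omega-A)a\|\geq d(\omega)\|a\|$ for $a\in D(A)$. For a scalar function $f$ on $\mathbb R$, put
$$
[f]=\sup_{a\in\mathbb R}\int_a^{a+1}|f(\omega)|^2d\omega.
$$
For $s\geq1$, the set $E\cap[a-1,a+2]$ is covered by $3N(s)$ intervals of radius $1/s$. Consequently,
\begin{equation}\label{measure}
\operatorname{meas}\{\omega\in[a,a+1]\mid d(\omega)\leq1/s\}\leq12\,N(s)/s.
\end{equation}
For $r\geq1$ and $j\geq0$, the part of $[a,a+1]$ where $d\leq2^j/r$ thus has measure at most $12\cdot2^jN(r)/r$; this is trivial if $2^j>r$. Summing over $j$ gives
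\begin{equation}\label{weight}
\big[(1+rd)^{-1}\big]\leq CN(r)/r.
\end{equation}

We need the following elementary form of the large sieve inequality (cf.~\cite{DL}).

\begin{lemma}\label{lem_sieve}
Let $f$ be bounded and measurable, and let $g\in L^2(\mathbb R)$ take values in a Hilbert space. Then, for every $t\in\mathbb R$,
$$
\|\cF^{-1}(f\,\cF g)\|_{L^2(t-1,t+1)}^2\leq C[f]\,\|g\|_{L^2(\mathbb R)}^2.
$$
\end{lemma}
\begin{proof}
By translation, we may take $t=0$. Fix a Schwartz function $\varphi$ with $|\varphi|\geq1$ on $[-1,1]$. Pointwise,
$$
\|\cF\varphi*(f\,\cF g)\|^2\leq\big(|\cF\varphi|*|f|^2\big)\big(|\cF\varphi|*\|\cF g\|^2\big),
$$
and the first factor is at most $C[f]$. Integrate and apply Plancherel's theorem.
\end{proof}

\begin{lemma}\label{lem_interior}
Let $r\geq2$. If $y,p\in L^2(t-r,t+r;H)$ satisfy \eqref{var} as distributions with values in $D(A)'$, then
\begin{equation}\label{interior}
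\|z\|_{L^2(t-1,t+1)}^2\leq C\,\frac{N(r)}{r}\int_{t-r}^{t+r}\big(\|z\|^2+r^{-2}\|p\|^2\big)\,ds.
\end{equation}
For a mild solution on $[t-2r,t+2r]$, one has
\begin{equation}\label{interior2}
\|z\|_{L^2(t-1,t+1)}\leq C\,\frac{\sqrt{N(r)}}{r}\max_{|s-t|\leq2r}\|p(s)\|.
\end{equation}
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(t-r,t+r)$ equal to $1$ on $[t-r/2,t+r/2]$, with $|\chi^{(j)}|\leq C_jr^{-j}$. At a fixed frequency $\omega$, define $D=i\omega-A$, $\theta=1+rd(\omega)$, and
$$
Y_j=r^j\cF(\chi^{(j)}y),\qquad W_j=r^{j-1}\cF(\chi^{(j)}p),\qquad Z_j=r^j\cF(\chi^{(j)}z).
$$
Then $Z_j=(Y_j,rB^*W_j)$, and \eqref{var} gives
$$
rDW_j=Y_j+W_{j+1},\qquad rDY_j=r^2BB^*W_j+Y_{j+1}.
$$
The right-hand sides belong to $H$, so $Y_j,W_j\in D(A)$. Since $D$ is skew-adjoint, it follows that
$$
\|Z_j\|^2=-\langle Y_j,W_{j+1}\rangle-\langle Y_{j+1},W_j\rangle.
$$
Put $\alpha_j=\max_{0\leq l\leq j}(\|Z_l\|+\|W_l\|)$. The equation for $W_j$ implies $\theta\|W_j\|\leq2\alpha_{j+1}$, and hence $\theta\|Z_j\|^2\leq4\alpha_{j+2}^2$. Therefore $\alpha_j\leq4\theta^{-1/2}\alpha_{j+2}$. Using this twice, we get $\theta\|Z_0\|\leq16\alpha_4$. By Plancherel's theorem,
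$$
\int_{\mathbb R}(1+rd)^2\|\cF(\chi z)\|^2d\omega\leq C\int_{t-r}^{t+r}\big(\|z\|^2+r^{-2}\|p\|^2\big)\,ds.
$$
Lemma~\ref{lem_sieve} with $f=(1+rd)^{-1}$, together with \eqref{weight}, proves \eqref{interior}.

For a mild solution, \eqref{energy} gives
$$
2\int_{t-2r}^{t+2r}(2r-|s-t|)\|z\|^2ds=\|p(t+2r)\|^2+\|p(t-2r)\|^2-2\|p(t)\|^2.
$$
Thus the integral in \eqref{interior} is at most $3r^{-1}\max\|p\|^2$, and \eqref{interior2} follows.
\end{proof}

\subsection{An estimate that does not involve the costate}
The bound \eqref{shoot} may grow with $T$, so \eqref{interior2} is not sufficient at times much smaller than $T$. We remove the large part of the costate by a filter that is small near $E$ and uses only future values. Write
$$
\kappa(r,L)=\int_r^L\frac{N(s)}{s^2}\,ds.
$$

\begin{lemma}\label{lem_filter}
Let $r\geq2$, $L\geq4r$, and $\kappa=\kappa(r,L)\leq1$. There is a function $M$ on $\mathbb R$ such that the distribution $\cF^{-1}M$ is supported in $[-L/4,0]$ and
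$$
|M|\leq C\min\{1,\ r(d+1/L)\},\qquad[1-M]\leq C\kappa.
$$
\end{lemma}
\begin{proof}
Define the bounded continuous function
$$
h(\omega)=\log^+\frac1{r\max\{d(\omega),1/L\}}=\int_r^L\mathbf 1_{\{d(\omega)\leq1/s\}}\,\frac{ds}{s}.
$$
By \eqref{measure}, its integral over any unit interval is at most $12\kappa$. In the upper half-plane, set
$$
G(\zeta)=\frac1{\pi i}\int_{\mathbb R}\Big(\frac1{\lambda-\zeta}-\frac{\lambda}{1+\lambda^2}\Big)h(\lambda)\,d\lambda,\qquad F(\zeta)=e^{G(\zeta+i)-G(\zeta)}.
$$
The real part of $G$ is the Poisson integral of $h$, so $F$ is bounded and holomorphic. For real $\omega$,
\begin{equation}\label{G}
0\leq\Re G(\omega+i)\leq C\kappa,\qquad|G'(\omega+i)|\leq C\kappa.
\end{equation}
In particular, the boundary values of $F$ satisfy $|F|\leq Ce^{-h}\leq C\min\{1,r(d+1/L)\}$.

Fix $a\in\mathbb R$ and put $F_a(\zeta)=e^{G(a+i)-G(\zeta)}$. Since $F_a(a+i)=1$, Poisson's formula gives
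$$
\frac1\pi\int_{\mathbb R}\frac{|F_a-1|^2\,d\omega}{1+(\omega-a)^2}=\frac1\pi\int_{\mathbb R}\frac{|F_a|^2\,d\omega}{1+(\omega-a)^2}-1\leq e^{2\Re G(a+i)}-1\leq C\kappa.
$$
By \eqref{G}, $|F-F_a|\leq C\kappa$ almost everywhere on $[a,a+1]$. Hence $[1-F]\leq C\kappa$.

Choose a Schwartz function $\varrho\geq0$ with $\int\varrho=1$ and with $\cF^{-1}\varrho$ supported in $[-\frac14,\frac14]$. Put $M(\omega)=\int F(\omega-\lambda/L)\varrho(\lambda)\,d\lambda$. The bound on $|M|$ holds because $d$ is $1$-Lipschitz, and $[1-M]\leq[1-F]$ by Jensen's inequality. By the Paley--Wiener theorem, $\cF^{-1}F$ is supported in $(-\infty,0]$. The distribution $\cF^{-1}M$ is its product with a smooth function supported in $[-L/4,L/4]$.
\end{proof}

\begin{proposition}\label{prop_local}
Let $r\geq2$ and $L\geq4r$. Every solution of \eqref{var} on $[0,L]$ with $p(L)=0$ satisfies
$$
\|z\|_{L^2(r-1,r+1)}^2\leq C\kappa(r,L)\,\|z\|_{L^2(0,L)}^2.
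$$
\end{proposition}
\begin{proof}
We may assume that $\kappa=\kappa(r,L)\leq1$ and $\|z\|_{L^2(0,L)}=1$. Then $\|p(s)\|\leq\int_s^L\|y\|\leq\sqrt L$. On $[-L,0)$, put
$$
p(s)=(1+s/L)e^{sA}p(0),\qquad y(s)=L^{-1}e^{sA}p(0),\qquad v(s)=0,
$$
and extend the three functions by zero outside $[-L,L]$. The equation $\dot p=Ap+y$ now holds on $\mathbb R$, so $d\,\|\cF p\|\leq\|\cF y\|$. Moreover, $\|z\|_{L^2(\mathbb R)}\leq\sqrt2$ and $\|p\|_{L^2(\mathbb R)}\leq\sqrt2L$.

Let $\cM g=\cF^{-1}(M\cF g)$, with $M$ from Lemma~\ref{lem_filter}. Then
$$
\|\cM z\|_{L^2(\mathbb R)}\leq C,\qquad\|\cM p\|_{L^2(\mathbb R)}\leq Cr\big(\|y\|_{L^2(\mathbb R)}+L^{-1}\|p\|_{L^2(\mathbb R)}\big)\leq Cr.
$$
The operator $\cM$ is a scalar convolution, and the restriction of $\cM g$ to $(0,3L/4)$ depends only on the restriction of $g$ to $(0,L)$. Hence $(\cM y,\cM v,\cM p)$ satisfies \eqref{var} on $(0,2r)$ in the sense of distributions. By \eqref{interior},
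$$
\|\cM z\|_{L^2(r-1,r+1)}^2\leq CN(r)/r\leq C\kappa,
$$
where we used $\kappa\geq\kappa(r,4r)\geq3N(r)/(4r)$. Lemma~\ref{lem_sieve} with $f=1-M$ gives the same bound for $z-\cM z$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_upper}}
For $s\in I_t$, we have $\|y(t)\|\leq\|y(s)\|+\|B\|\,\|v\|_{L^1(I_t)}$. Since $|I_t|\geq1$, averaging over $s$ gives
\begin{equation}\label{pointwise}
\|y(t)\|\leq C\|z\|_{L^2(I_t)}.
\end{equation}
It remains to bound $\|z\|_{L^2(I_t)}$. By linearity, the two boundary data can be treated separately.

\smallskip\noindent\emph{Contribution of the target.}
Let $y^0=0$ and $\|p^T\|=1$. Then $\|p\|\leq1$ on $[0,T]$ by Lemma~\ref{lem_convex}. If $\min\{t,T-t\}\geq4$, the required bound is \eqref{interior2} with $r=\frac12\min\{t,T-t\}$. Otherwise $r_t\leq5$, and a uniform bound suffices. It follows from \eqref{energy} and \eqref{pointwise}, because
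$$
\|z\|_{L^2(0,T)}^2=\langle y(T),p^T\rangle\leq C\|z\|_{L^2(0,T)}.
$$

\smallskip\noindent\emph{Contribution of the initial state.}
Let $\|y^0\|_{\cC}=1$ and $p^T=0$. We must prove $\|z\|_{L^2(I_t)}\leq C\kappa_*$, where
\begin{equation}\label{kappa}
\kappa_*=\kappa(t+1,2T+2)\geq\max\Big\{\frac{N(t+1)}{2(t+1)},\ \frac{N(T+1)}{2(T+1)}\Big\}.
\end{equation}
There are three cases.

1) Let $t\leq6$. Then $\kappa_*\geq1/14$, and comparison with a control that steers $y^0$ to zero in time $\tau$ gives $\|z\|_{L^2(0,T)}\leq C$.

2) Let $6\leq t\leq T/3$. Apply Proposition~\ref{prop_local} on $[t/2,T]$, with $r=t/2$ and $L=T-t/2$, and then apply \eqref{tail}. This gives $\|z\|_{L^2(I_t)}\leq C\kappa(t/2,T)$. By \eqref{kappa}, $\kappa(t/2,T)\leq2N(t+1)/t+\kappa_*\leq C\kappa_*$.

3) Let $t\geq\max\{6,T/3\}$. By \eqref{convex} and \eqref{shoot},
$$
\|p(s)\|\leq C(T-s)\sqrt{N(T)}/T,\qquad0\leq s\leq T.
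$$
If $T-t\geq4$, take $r=\frac12\min\{t,T-t\}$. Then $T-s\leq6r$ whenever $|s-t|\leq2r$, and \eqref{interior2} gives $\|z\|_{L^2(I_t)}\leq C\sqrt{N(r)N(T)}/T\leq C\kappa_*$. If $T-t<4$, then $I_t\subset[T-5,T]$. Taylor's formula for $\|p\|^2$ at $T$ gives
$$
2\|z\|_{L^2(I_t)}^2\leq2\int_{T-6}^T(s-T+6)\|z\|^2ds=\|p(T-6)\|^2\leq C\,\frac{N(T)}{T^2}\leq C\kappa_*^2.
$$
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm_lower} and its corollaries}\label{sec_lower}
The upper bounds in Theorem~\ref{thm_lower} follow from \eqref{upper} and $N(2s)\leq2N(s)$. By \eqref{C} and \eqref{normal}, the functions $\Phi_T$ and $\Psi_T$ are continuous on $\ell^2$. Since \eqref{A1} defines a dense set, the last assertion follows as well. It remains to prove the lower bounds.

The quantities $\Phi_T(b)$ and $\Psi_T(b)$ are the suprema, over $t\in[T/4,3T/4]$, of the norms of the operators $w\mapsto y(t)$ and $p^T\mapsto y(t)$. We may therefore use complex data, while $b$ remains real. Let $e_{\pm k}$ be the vector with $(\xi_k,\eta_k)=(\mp i,1)/\sqrt2$ and all other coordinates zero. Put $\omega_{-k}=-\omega_k$ and $c_{\pm k}=b_k/\sqrt2$. In this orthonormal basis, \eqref{var} reads
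\begin{equation}\label{modal}
\dot y_k=i\omega_ky_k+c_kv,\qquad\dot p_k=i\omega_kp_k+y_k,\qquad v=\sum_{k\neq0}c_kp_k.
\end{equation}

\subsection{Weakly actuated modes}
For a finite set $\cK\subset\mathbb N$, write $\pm\cK=\cK\cup(-\cK)$. Let $\Pi$ be the orthogonal projection onto the span of $\{e_k\mid k\in\pm\cK\}$.

\begin{lemma}\label{lem_weak}
Suppose that $\{\omega_k\mid k\in\pm\cK\}$ is $1/T$-separated and that $c_k=\eps/T$ for $k\in\pm\cK$. The other coefficients are arbitrary. If $y^0$ and $p^T$ lie in the range of $\Pi$, then, for $t\in[0,T]$,
$$
\max\big\{T\|\Pi y(t)-e^{tA}y^0\|,\ \|\Pi p(t)-\pf(t)\|\big\}\leq9\eps^2\big(T\|y^0\|+\|p^T\|\big).
$$
\end{lemma}
\begin{proof}
For $\delta$-separated real numbers $\lambda_k$, the Montgomery--Vaughan inequality \cite{MV} states that
$$
\int_0^T\Big|\sum_k\alpha_ke^{i\lambda_kt}\Big|^2dt\leq(T+2\pi/\delta)\sum_k|\alpha_k|^2.
$$
Hence the operator $a\mapsto B^*e^{tA}\Pi a$ from $H$ to $L^2(0,T)$ has norm at most $3\eps T^{-1/2}$. By \eqref{normal},
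$$
\|v\|_{L^2}\leq\|B^*\pf\|_{L^2}\leq3\eps T^{-1/2}\big(T\|y^0\|+\|p^T\|\big).
$$
The adjoint bound gives $\|\Pi y(t)-e^{tA}y^0\|=\|\Pi(\Gamma v)(t)\|\leq3\eps T^{-1/2}\|v\|_{L^2}$. Finally,
$$
\Pi p(t)-\pf(t)=-\int_t^Te^{(t-s)A}\big(\Pi y(s)-e^{sA}y^0\big)\,ds.
$$
The two assertions follow.
\end{proof}

\subsection{Construction of an echo}\label{sec_echo}
Choose $b^\circ\in\mathcal O$ and $m\geq1$ such that $b_k^\circ=0$ for $k>m$. Put $\gamma=\min\{1,\omega_1,\omega_{m+1}-\omega_m\}$. We shall fix a small $\eps\in(0,\gamma)$ and then let $T$ be large. In this subsection and the next, the constants $c,C$ and those implicit in $O(\cdot)$ may depend on $\tau,b^\circ,m,\gamma$, but not on $\eps$ or $T$. We first assume that $N$ is unbounded.

\smallskip\noindent\emph{Step 1: Choice of the frequencies.}
Take $N(T)$ points as in \eqref{N}. Discard those that are not of the form $\pm\omega_k$ with $k>m$; there are at most $2m+2$ of them. Keep the points of the more frequent sign, which we may take to be positive by symmetry. Divide the unit interval into at most $2/\eps$ intervals of length at most $\eps$, and keep the most populated one. For large $T$, at least $\eps N(T)/8$ points remain.

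Let $\ell\leq\eps$ be their diameter. One of the two extreme points, denoted by $\omega_j$, is at distance at least $\ell/2$ from at least half of them. We thus obtain a set $\cK_0$ of indices with
$$
\ell/2\leq|\omega_k-\omega_j|\leq\ell\quad(k\in\cK_0),\qquad\eps N(T)/16\leq\#\cK_0\leq\ell T.
$$

\smallskip\noindent\emph{Step 2: A test function and the actuator.}
Let $S=\{l\mid0<|l|\leq m\}\cup\{-j\}$, so that $|\omega_j-\omega_l|\geq\gamma$ for $l\in S$. Set
$$
Q(\omega)=\prod_{l\in S}\frac{\omega-\omega_l}{\omega_j-\omega_l},\qquad\nu=\frac{\omega-\omega_j}{\ell}.
$$
As a polynomial in $\omega-\omega_j$ or in $\nu$, $Q$ has degree $2m+1$, constant term $1$, and coefficients bounded by $C$. Fix an even function $\chi\in C_c^\infty(-1,1)$ with $\chi\geq0$ and $\int\chi=1$. Then $\frac12\leq\cF\chi\leq1$ on $[-1,1]$. Define a function $\psi$, a linear functional $\cL$, and numbers $a_k$ by
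\begin{equation}\label{psi}
\begin{gathered}
\cF\psi(\omega)=Q(\omega)\,\nu\,\cF\chi(\nu),\qquad\cL f=(\psi*f)(T/2),\\
a_k=\cL(e^{i\omega_kt})=\cF\psi(\omega_k)\,e^{i\omega_kT/2}.
\end{gathered}
\end{equation}
The inverse Fourier transform of $\nu^h\cF\chi(\nu)$ is $(-i)^h\ell\,e^{i\omega_jt}\chi^{(h)}(\ell t)$. It is supported in $(-1/\ell,1/\ell)$, and its $L^1$ norm does not depend on $\ell$ or $\omega_j$. In particular, $\|\psi\|_{L^1}\leq C$.

For $k\in\cK_0$ and small $\eps$, we have
\begin{equation}\label{ak}
1/8\leq|a_k|\leq2,\qquad|a_{-k}|\leq C\eps.
\end{equation}
The first bound holds because $\frac12\leq|\nu|\leq1$ and $Q=1+O(\eps)$ at $\omega_k$. The second holds because $|\nu|\geq\gamma/\eps$ at $\omega_{-k}$ and $\cF\chi$ decays rapidly.

Let $\cK\subset\cK_0$ contain at least a quarter of the indices, chosen so that the numbers $a_k$, $k\in\cK$, lie in one closed quadrant. Put $n=\#\cK$. For large $T$,
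\begin{equation}\label{n}
\Big|\sum_{k\in\cK}a_k\Big|\geq\frac n{12},\qquad\eps^{-4}\leq\frac{\eps N(T)}{64}\leq n\leq\ell T.
\end{equation}
Thus $1/\ell\leq\eps^4T\leq T/4$, and $\cL f$ depends only on the values of $f$ on $[T/4,3T/4]$. We define the actuator by
\begin{equation}\label{actuator}
c_k=\begin{cases}
b^\circ_{|k|}/\sqrt2,&0<|k|\leq m,\\
\eps^2\ell,&k=\pm j,\\
\eps/T,&k\in\pm\cK,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
Then $\|b-b^\circ\|_{\ell^2}\leq2\eps$, so $b\in\mathcal O$ for small $\eps$. Lemma~\ref{lem_weak} applies as soon as $T\geq1/\gamma$.

\smallskip\noindent\emph{Step 3: Detection of the echo by the state.}
For a solution of \eqref{modal}, put
\begin{gather*}
\cE(p)=\sum_{k\in\pm\cK}\cL p_k,\\
Y=\max\big\{|y_l(t)|\ \big|\ T/4\leq t\leq3T/4,\ l\in S\cup\{j\},\ c_l\neq0\big\}.
\end{gather*}
We claim that
\begin{equation}\label{detect}
Y\geq c\,\eps^3\,|\cE(p)|/T.
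\end{equation}
Indeed, the last equation in \eqref{modal} gives
$$
\frac\eps T\,\cE(p)=\cL v-c_j\cL p_j-\sum_{l\in S}c_l\cL p_l.
$$
Since $c_jv=(\partial_t-i\omega_j)y_j$ and $\|(\partial_t-i\omega_j)\psi\|_{L^1}\leq C\ell$, we have
$$
|\cL v|\leq C\ell\,Y/c_j=C\eps^{-2}Y.
$$
For $l\in S\cup\{j\}$, the polynomial $Q(\omega)\nu$ vanishes at $\omega_l$. Dividing out this factor, we write $\psi=(\partial_t-i\omega_l)\psi_l$, where $\psi_l$ is supported in $(-1/\ell,1/\ell)$. Here $\|\psi_l\|_{L^1}\leq C$ for $l\in S$, and $\|\psi_j\|_{L^1}\leq C/\ell$. By \eqref{modal}, $\cL p_l=(\psi_l*y_l)(T/2)$, so $|c_l\cL p_l|\leq CY$ in all cases. This proves \eqref{detect}.

We also note that, for every continuous $H$-valued function $g$,
\begin{equation}\label{error}
|\cE(g)|\leq C\sqrt n\max_{0\leq t\leq T}\|\Pi g(t)\|.
\end{equation}

\smallskip\noindent\emph{Step 4: The echo of the target.}
Take $y^0=0$ and the unit vector $p^T=n^{-1/2}\sum_{k\in\cK}e^{i\omega_kT}e_k$. Then $\cE(\pf)=n^{-1/2}\sum_{k\in\cK}a_k$. By Lemma~\ref{lem_weak}, \eqref{n}, and \eqref{error},
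$$
|\cE(p)|\geq\big(\tfrac1{12}-C\eps^2\big)\sqrt n.
$$
For small $\eps$, \eqref{detect} therefore gives
\begin{equation}\label{low1}
\Psi_T(b)\geq c\,\eps^3\sqrt n/T.
\end{equation}

\smallskip\noindent\emph{Step 5: The echo of the initial state.}
Fix $\chi_0\in C_c^\infty(0,\tau)$ with $\int\chi_0=1$, and define $w\in C_c^\infty(0,\tau)$ by
\begin{equation}\label{w}
\cF w(\omega)=Q(\omega)\,\cF\chi_0(\omega-\omega_j).
\end{equation}
Then $\|w\|_{L^2}\leq C$ and $|\cF w|\leq C$. Moreover, $\cF w(\omega_l)=0$ for $l\in S$, $\cF w(\omega_j)=1$, and $\cF w(\omega_k)=1+O(\eps)$ for $k\in\cK$. The corresponding element of $\cC$ is
$$
y^0=y'+c_je_j,\qquad y'=\frac\eps T\sum_{k\in\pm\cK}\cF w(\omega_k)\,e_k.
$$
Take $p^T=0$, and let $p=p'+p''$ be the decomposition of the costate that corresponds to these two summands.

For $p'$, the function $\pf$ has the components $-\eps(1-t/T)\cF w(\omega_k)e^{i\omega_kt}$, $k\in\pm\cK$. On the interval $|t-T/2|\leq1/\ell$ used by $\cL$, we have $1-t/T=\frac12+O(\eps)$. Thus \eqref{ak} gives
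$$
\cE(\pf)=-\frac\eps2\sum_{k\in\cK}a_k+O(\eps^2n).
$$
Since $T\|y'\|\leq C\eps\sqrt n$, Lemma~\ref{lem_weak} and \eqref{error} give $\cE(p'-\pf)=O(\eps^3n)$. Hence
\begin{equation}\label{main}
|\cE(p')|\geq\eps n/24-C\eps^2n.
\end{equation}

For $p''$, Lemma~\ref{lem_convex} gives $\|p''(t)\|\leq c_j\|P_Te_j\|$. Write $\pi_k=\langle P_Te_j,e_k\rangle$. Modes with $c_k=0$ are decoupled, so $\pi_k=0$ for these modes. Apply \eqref{riccati} and \eqref{form}, first with $a=a'=e_k$ and then with $a=e_j$, $a'=e_k$. We obtain
$$
|B^*P_Te_k|\leq1\quad\text{for all }k,\qquad|\omega_j-\omega_k|\,|\pi_k|\leq2\quad\text{for }k\neq j.
$$
Thus $|\pi_l|\leq2/\gamma$ for $l\in S$, and $|\pi_k|\leq4/\ell$ for $k\in\pm\cK$. Since $B^*P_Te_j=\sum_kc_k\pi_k$, we also have
$$
c_j|\pi_j|\leq1+\sum_{k\neq j}|c_k\pi_k|\leq C+\frac{8\eps n}{\ell T}\leq C.
$$
It follows that $c_j\|P_Te_j\|\leq C(1+\eps^2\sqrt n)\leq C\eps^2\sqrt n$, where we used $n\geq\eps^{-4}$. By \eqref{error}, $|\cE(p'')|\leq C\eps^2n$. For small $\eps$, \eqref{main} now gives $|\cE(p)|\geq\eps n/48$, and \eqref{detect} yields
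\begin{equation}\label{low2}
\Phi_T(b)\geq c\,\eps^4n/T.
\end{equation}

\subsection{End of the proof of Theorem~\ref{thm_lower}}
If $N$ is unbounded, fix $\eps$ small enough for Steps 2--5. The lower bounds follow from \eqref{low1}, \eqref{low2}, and $n\geq\eps N(T)/64$.

If $N$ is bounded, we need lower bounds of order $1/T$. One weakly actuated oscillator suffices, as in \cite[revised version, Proposition~2.2]{ZT}. Take $j=m+1$, $\cK=\{j\}$, $c_{\pm j}=\eps/T$, and $b_k=b_k^\circ$ for $k\neq j$. Then $b\in\mathcal O$ for large $T$. Define $S$, $Q$, and $w$ as before. The function \eqref{w} produces $y^0=c_je_j$. With $p^T=0$, Lemma~\ref{lem_weak} gives $\|y(t)\|\geq(1-9\eps^2)\eps/T$, which proves the bound for $\Phi_T$.

For $\Psi_T$, take $y^0=0$ and $p^T=e^{i\omega_jT}e_j$. Put $\ell=4/T$, and replace the first formula of \eqref{psi} by $\cF\psi(\omega)=Q(\omega)\cF\chi(\nu)$. Lemma~\ref{lem_weak} gives $|\cL p_j|\geq1-C\eps^2$. The estimates of Step~3, applied to $c_jp_j=v-\sum_{l\in S}c_lp_l$, give
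$$
c_j|\cL p_j|\leq C(1+\ell/c_j)Y\leq CY/\eps.
$$
Thus $\Psi_T(b)\geq c\eps^2/T$ for small fixed $\eps$. \qed

\subsection{Actuators independent of the horizon}
\begin{lemma}\label{lem_baire}
Assume \eqref{A0}, and let $\phi$ be a positive function such that $\limsup_{T\to\infty}N(T)/(T\phi(T))=\infty$. For every $b$ in a dense $G_\delta$ subset of $\ell^2$, condition \eqref{A1} holds, and there is $x^0\in\cC$ whose optimal trajectories for the zero target satisfy
$$
\limsup_{T\to\infty}\ \frac1{\phi(T)}\max_{T/4\leq t\leq3T/4}\|x_T(t)\|_H=\infty.
$$
\end{lemma}
\begin{proof}
For $k\in\mathbb N$, consider the set
$$
\{b\in\ell^2\mid b_k\neq0\text{ and }\Phi_T(b)>k\phi(T)\text{ for some }T\geq k\}.
$$
It is open by the continuity of $\Phi_T$, and dense by Theorem~\ref{thm_lower}. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. For $b$ in the intersection, there are $T_k\to\infty$ and $t_k\in[T_k/4,3T_k/4]$ such that the bounded operators $x^0\mapsto x_{T_k}(t_k)/\phi(T_k)$ from $\cC$ to $H$ have norms tending to infinity. The space $\cC$ is complete, so the uniform boundedness principle provides $x^0$.
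\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_iff}]
Condition i) forces $\beta\leq1$, because $N\geq1$. It bounds the integral in \eqref{upper} by $C(t+1)^{-\beta}$, and it gives $\sqrt{N(r_t)}/r_t\leq Cr_t^{-(1+\beta)/2}\leq Cr_t^{-\beta}$. This proves \eqref{poly} for system \eqref{cs}. If i) fails, Lemma~\ref{lem_baire} with $\phi(T)=T^{-\beta}$ contradicts ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_slow}]
For each $T$, all sufficiently high gaps are smaller than $1/T$. Hence $N(T)\geq\lfloor T/2\rfloor$, and the case $q=0$ follows from Lemma~\ref{lem_baire}.

Let $q>0$. By \eqref{n}, $\ell\geq\eps N(T)/(64T)$ is now bounded below independently of $T$. So are the absolute values of the coefficients $c_l$ that enter the definition of $Y$. Step~5 of Section~\ref{sec_echo} thus gives the same lower bound, up to a constant, when the state is measured in $V_{0,-q}$. For vanishing $b_k$, this norm is read as a seminorm. The operator $\operatorname{diag}(|b_k|^q)$ depends continuously on $b\in\ell^2$, so the proof of Lemma~\ref{lem_baire} applies unchanged.
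\end{proof}

\section{Application to beams, plates, and rods}\label{sec_appl}

\paragraph{Separated frequencies.}
Assume \eqref{A1} and \eqref{A2}, and take $\tau>2\pi/\omega_*$. Then $N$ is bounded, and for $T\geq\max\{1,\tau\}$ we obtain
\begin{multline}\label{gap}
\|x(t)-\hat x\|_H+\|\Lambda(t)-\hat\Lambda\|_{V_{0,-1}}\\
\leq C\big(\|x^0-\hat x\|_{V_{0,1}}+\|\hat\Lambda\|_H\big)\Big(\frac1{t+1}+\frac1{T-t+1}\Big).
\end{multline}
The state is covered by Theorem~\ref{thm_upper} and Remark~\ref{rem_C}. For the costate, choose an interval $J\subset[0,T]$ of length $\tau$ that contains $t$. The observability inequality dual to $\cC=V_{0,1}$, followed by Duhamel's formula, gives
$$
\|p(t)\|_{V_{0,-1}}\leq C\|B^*e^{(\cdot-t)A}p(t)\|_{L^2(J)}\leq C\|z\|_{L^2(J)},
$$
and Theorem~\ref{thm_upper} bounds the last term.

No weighted summability condition is needed in \eqref{gap}. It applies to strings and to the rotating Euler--Bernoulli beam of \cite{ZT}. For that beam and data in $V_{0,1}$, the exponent improves from any $\beta<1/2$ to $1$, and the state is measured in the energy norm.

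\paragraph{Power-law frequencies.}
Let $\omega_k=k^\alpha$. For $\alpha\geq1$, Corollary~\ref{cor_iff} shows that $1$ is the largest exponent valid for all actuators. For $0<\alpha<1$, Corollary~\ref{cor_slow} shows that no rate is valid for all actuators. This includes the deep-water dispersion law $\omega_k=\sqrt k$.

\paragraph{Timoshenko beams and Kirchhoff plates.}
Consider a uniform clamped-free Timoshenko beam. In strain and velocity variables, its generator is $A=A_0+A_1$, where $A_0$ describes two uncoupled strings and $A_1$ is bounded. A vector $x$ in the spectral subspace of $-iA$ for $[a,a+1]$ satisfies $\|(A_0-ia)x\|\leq(1+\|A_1\|)\|x\|$. The dimension of this subspace is therefore at most the number of frequencies of $A_0$ within distance $1+\|A_1\|$ of $a$, counted with multiplicity. This number is bounded in $a$. Hence \eqref{poly} holds with $\beta=1$ for every bounded $B$, whatever the ratio of the two wave speeds.

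The same conclusion holds for a hinged rectangular Kirchhoff plate whose squared aspect ratio is rational, since its frequencies lie in an arithmetic progression. In both models, close or multiple frequencies affect the space $\cC$ of admissible data, but not the exponent.

\paragraph{A rod with lateral inertia.}
Longitudinal vibrations of a Rayleigh--Love rod are described, in normalized form, by
$$
w_{tt}-w_{xx}-w_{xxtt}=g(x)u(t),\qquad w(0,t)=w(\pi,t)=0,
$$
with $g\in H^{-1}(0,\pi)$. Let $w_k$ and $g_k$ be the sine coefficients of $w$ and $g$. The variables $\xi_k=kw_k$ and $\eta_k=\sqrt{1+k^2}\,\dot w_k$ lead to \eqref{osc} with
$$
\omega_k=\frac k{\sqrt{1+k^2}},\qquad b_k=\frac{g_k}{\sqrt{1+k^2}},
$$
and $b$ ranges over all of $\ell^2$. We have $\omega_{k+1}-\omega_k\asymp k^{-3}$ and $1-\omega_k\asymp k^{-2}$. The first relation gives $N(s)\geq cs^{1/3}$. The second gives $N(s)\leq k+1+Csk^{-2}$ for every $k$, and hence $N(s)\asymp s^{1/3}$. Thus \eqref{poly} holds for every profile $g$ if and only if $\beta\leq2/3$. The worst-case deviation caused by the target alone is of order $T^{-5/6}$.

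Every exponent in $(0,1)$ also occurs with frequencies tending to infinity. For $\alpha>0$, enumerate the set $\{n+1-k^{-\alpha}\mid n\in\mathbb N,\ 1\leq k\leq n\}$ in increasing order. The same count gives $N(s)\asymp s^{1/(1+\alpha)}$, so the largest exponent valid for all actuators is $\alpha/(1+\alpha)$.

\section{Conclusion}
For initial states that can be steered to the steady state in a fixed time, the gap condition can be replaced by the counting condition $N(s)=O(s^{1-\beta})$. No weaker condition on the frequencies gives the exponent $\beta$ in the energy norm for all actuators. When $N$ is unbounded, the obstruction is a collective echo of many weakly actuated modes.

Our lower bounds concern worst-case and generic actuators, and a particular actuator may do better. Three questions remain open:
\begin{itemize}
\item whether the integral in \eqref{upper} is sharp for $t\ll T$ when it is much larger than $N(t)/t$;
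\item what replaces $N(T)/T$ when the terminal state is prescribed, since \eqref{convex} and \eqref{form} use the free endpoint;
\item whether Theorem~\ref{thm_upper} extends to admissible unbounded control operators.
\end{itemize}

\end{document}
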